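# Bloat, Depth Limits, and the Generalization of Typical Expression Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nomura, Hamano, and Ono bound the generalization gap of symbolic regression by a constant-fitting term plus a structure-selection term. The latter counts all trees of size at most $s$ and depth at most $D$, so it grows with bloat and shrinks under a depth limit. We determine how far this term can be improved. For the worst tree that fits the data, a complexity of order $s$ is unavoidable. For most trees that fit the data as well as a given small tree, it can be replaced by $\log^2(2+s/k^3)$, where $k=D-\log_2 s$. We prove a matching lower bound for the operators $\{+,-,\times\}$, the target $y=x$, and an angular loss. Depth limits can therefore harm generalization. In this example, a typical fitting tree needs $O(1)$ samples when $D\ge s^{1/3}$, however large $s$ is, and $\Theta(\log^2 s)$ samples when $D$ is lowered to $s^{1/4}$.

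**Keywords:** Symbolic regression · Genetic programming · Generalization bound · Lower bound.

## 1 Introduction

Symbolic regression (SR) searches for a formula that explains a data set. In genetic programming (GP), formulas are stored as trees. These trees tend to accumulate code that has no effect on their output, and depth limits are a standard defense against this *bloat* [14].

Nomura, Hamano, and Ono [18] analyzed this practice with learning theory. For the set $\mathcal T_{s,D}$ of trees of size at most $s$ and depth at most $D$, they bound the generalization gap on $m$ samples by

$$
O\left(RG\sqrt{\frac sm}+B\sqrt{\frac{\log|\mathcal T_{s,D}|}{m}}+\sqrt{\frac{\log(1/\delta)}m}\right). \tag{1}
$$

Here $R$ bounds the learnable constants, $G$ the sensitivity to them, and $B$ the predictions. The middle term suggests that bloat increases overfitting and that depth limits reduce it. Earlier VC analyses [2,10] and the later compositional bound of Kocabay et al. [13] also grow with the budgets. Any bound that covers every tree must pay for the worst one, whose gap can only grow with the class.

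In this paper, we also ask what happens to *most* trees that fit the data. If a tree $T^*$ of moderate depth fits the data, then for most trees that fit equally well, $\log|\mathcal T_{s,D}|$ can be replaced by

$$
|T^*|+\log^2\!\left(2+\frac{s}{(D-\log_2 s)^3}\right).
$$

We show that both summands are necessary. The second *increases* when the depth limit is tightened. A large tree can imitate a small one cheaply if it has a leaf near its root. When $D\ll s^{1/3}$, almost no admissible tree has such a leaf.

The passage from many equivalent hypotheses to generalization is a standard PAC-Bayesian argument [16], which Buzaglo et al. [5] applied to random interpolating neural networks. Large random programs have limiting distributions of behavior [14], and random Boolean formulas favor simple functions [15]. Broutin and Mailler [4] showed that the limiting law of and/or trees depends on whether there are leaves near the root. Heights of bounded-arity trees are studied in [8,9]. For height-penalized trees of unbounded arity, the neighborhood of the root is known to change when the height is about the cube root of the size [1,6]. To our knowledge, the rate above, its optimality, and the harmful effect of depth limits are new.

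Section 2 fixes the setting and Section 3 states the results. Section 4 contains the proofs. Section 5 relates the results to GP practice, and Section 6 discusses their limitations.

## 2 Setup

### 2.1 Data, Risks, and Loss

We use the setting of [18]. The sample $S$ consists of $m$ i.i.d. pairs $(x,y)$. The loss $\ell$ takes values in $[0,1]$ and is 1-Lipschitz in the prediction. We write $L(f)$ for the expected loss of $f$ and $\widehat L_S(f)$ for its average loss on $S$.

### 2.2 Expression-tree Structures

Trees are rooted, ordered, and labeled. There are $q_0$ leaf symbols, $q_1\ge0$ unary operators, and $q_2$ binary operators. The leaf symbols are the input variables, any fixed constants, and a symbol $\diamond$ for a learnable constant.

The size $|T|$ is the number of nodes. The *depth* of a node is its distance from the root, and the depth of a tree is the largest depth of a node. The *height* of a node is the depth of the subtree rooted there.

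Assigning values $\theta$ to the $\diamond$-leaves gives a function $f_{T,\theta}$. For $R\ge0$, put

$$
\mathcal F_T=\{f_{T,\theta}:\|\theta\|_2\le R\},\qquad \widehat L_S(T)=\inf_{f\in\mathcal F_T}\widehat L_S(f).
$$

### 2.3 Budgets and Fitting Trees

**Definition 1 (Slack and crowding).** The *slack* of the budgets is $k=D-\log_2 s$. For $k>0$, their *crowding* is $\Lambda=s/k^3$.

A tree of size $s$ can satisfy the depth limit only if $k>-1$. We assume $s\ge2$ and $k\ge k_0$, where $k_0$ is a sufficiently large constant.

**Definition 2 (Fitting trees).** For $T^*\in\mathcal T_{s,D}$, let

$$
\mathrm{Fit}_S(T^*)=\{T\in\mathcal T_{s,D}:\widehat L_S(T)\le\widehat L_S(T^*)\}.
$$

### 2.4 Assumptions

The operators are defined everywhere and include $+$ and $\times$. As in [18], we assume $|f_{T,\theta}(x)-f_{T,\theta'}(x)|\le G\|\theta-\theta'\|_2$ for all admissible $T,\theta,\theta',x$. We do not need bounded predictions. The factor $B$ in (1) can be dropped (Section 4.5), and our comparisons are with this stronger form of (1).

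The constant $k_0$ and the positive constants $c,C$ depend only on $q_0,q_1,q_2$. The values of $c,C$ may change from line to line.

## 3 Main Result

**Theorem 1 (Bound for typical fitting trees).** Let $\delta,\eta\in(0,1)$. With probability at least $1-\delta$, the following holds for every $T^*\in\mathcal T_{s,D}$ of depth at most $k$. For all but a fraction $\eta$ of the trees $T\in\mathrm{Fit}_S(T^*)$, every $f\in\mathcal F_T$ satisfies

$$
L(f)\le\widehat L_S(f)+CRG\sqrt{\frac sm}+C\sqrt{\frac{|T^*|+\log^2(2+\Lambda)}{m}}+\sqrt{\frac{\log(1/(\delta\eta))}{2m}}. \tag{2}
$$

The lower bounds use the following *arithmetic example*. The operators are $\{+,-,\times\}$ and the leaf symbols are $x$ and $\diamond$. We take $R=0$, so $\diamond$ is the constant $0$ and the constant-fitting term vanishes. The input is uniform on $\{1,\dots,M\}$, with $M$ sufficiently large in terms of $s$. The loss is

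$$
\ell(a,y)=\max\{0,-\cos(a-y)\}.
$$

It vanishes when the angles $a$ and $y$ differ by at most a right angle.

**Theorem 2 (Matching lower bounds).** In the arithmetic example, the following hold.

**(a)** Let $y=x$, $\Lambda\ge C$, and $m\le c\log^2\Lambda$. With probability at least $0.9$, at least $99\%$ of the trees in $\mathcal T_{s,D}$ with zero training loss have risk above $0.3$.

**(b)** Let $y=x$, or let $y$ be uniform on $[0,2\pi)$ and independent of $x$. Let $C\le n\le s$ and $m\le cn$. With probability at least $0.9$, some tree of size at most $n$ and depth at most $6\log_2 n$ has zero training loss and risk above $0.3$.

Part (a) shows that the squared logarithm in (2) is necessary even when $T^*$ is a single leaf. Part (b) with independent labels, where every predictor has risk $1/\pi$, shows that the term $|T^*|$ is necessary. Part (b) with $n=s$ shows that a bound covering every tree needs complexity of order $s$ once $D\ge6\log_2 s$.

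For $y=x$ and fixed $\epsilon>0$, the number of samples at which zero training loss ensures risk at most $0.3$ is therefore as follows.

| Depth limit | Every fitting tree | 99% of fitting trees |
|---|---|---|
| $D\ge s^{1/3}$ | $\Theta(s)$ | $O(1)$ |
| $6\log_2 s\le D\le s^{1/3-\epsilon}$ | $\Theta(s)$ | $\Theta(\log^2 s)$ |

## 4 Proof

Section 4.1 prepares the counting tools. Section 4.2 measures what one extra level of depth is worth and deduces that crowded trees have no leaf near the root. Section 4.3 shows that many large trees imitate any given small tree, and Section 4.4 shows that this count is optimal for arithmetic trees. Section 4.5 derives the theorems.

### 4.1 Counting Under a Depth Limit

Let $t(n,D)$ count the trees with exactly $n$ nodes and depth at most $D$. We call these $(n,D)$-trees. If $q_1=0$, all exact sizes are understood to be odd. **In Lemmas 2–4, $k$ denotes $D-\log_2 n$.** Put

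$$
\phi(g)=q_0+q_1g+q_2g^2,\qquad \rho=q_1+2\sqrt{q_0q_2},\qquad g_*=\sqrt{q_0/q_2},
$$

so that $\phi(g_*)=\rho g_*$. We use two classical facts [9]: $t(n,\infty)=\Theta(\rho^nn^{-3/2})$, and a uniform tree of size $n$ has expected depth $O(\sqrt n)$.

A tree is determined by its labels in preorder. If it has fewer than $2\gamma n$ leaves, then at most $4\gamma n$ labels are not unary. For a small constant $\gamma>0$, the number of such trees of size $n$ is thus at most

$$
\sum_{i\le4\gamma n}\binom ni(q_0+q_2)^i\max(q_1,1)^n\le(\rho-\tfrac12)^n. \tag{3}
$$

We bound other exceptional sets by assigning weights to nodes. The weight of a tree is the product of its node weights. If every node has weight $z$, the trees of depth at most $i$ have total weight $g_i(z)=\sum_nt(n,i)z^n$, where

$$
g_{-1}=0,\qquad g_{i+1}=z\phi(g_i).
$$

In particular, $g_i(z)\le g_*$ for $z\le1/\rho$.

Let $H_j$ be the number of nodes of height $j$ in a tree. It is nonincreasing in $j$. If these nodes receive an extra factor $\lambda$, the total weight $Y_i$ of the trees of depth at most $i$ satisfies

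$$
Y_{j-1}=g_{j-1},\qquad Y_i=z\phi(Y_{i-1})+(\lambda-1)(g_j-g_{j-1})\quad(i\ge j). \tag{4}
$$

For $z,\lambda\le1$, the quantity $\phi(1)\max(1,Y_i)$ is at most squared at each step. Since $Y_i$ is nondecreasing,

$$
Y_{i_0}=O(1)\quad\Longrightarrow\quad\log Y_i\le C+C2^{i-i_0}\ \text{ for all }i. \tag{5}
$$

The substitution $u_i=q_2zg_i+(q_1z-1)/2$ gives

$$
u_{i+1}=u_i+u_i^2+\varepsilon(z),\qquad\varepsilon(z)=q_0q_2z^2-(1-q_1z)^2/4.
$$

We have $\varepsilon(1/\rho)=0$ and $\varepsilon'(1/\rho)=\sqrt{q_0q_2}$. For large $\tau$, let $z_\tau$ be the solution of $\varepsilon(z)=(\pi/\tau)^2$ near $1/\rho$. With $\kappa=\pi^2\rho/\sqrt{q_0q_2}$,

$$
\log(\rho z_\tau)\sim\frac{\kappa}{\tau^2},\qquad\frac{d}{d\tau}\log z_\tau\sim-\frac{2\kappa}{\tau^3}. \tag{6}
$$

The next lemma is the familiar tangent approximation for this iteration (see [12]).

**Lemma 1 (Tangent approximation).** Let $z=z_\tau$ and $\omega=\pi/\tau$. For $0\le i\le\tau-C\log\tau$, we have $|u_i|\le1/2$ and

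$$
u_i=-\omega\cot\bigl(\omega(i+O(\log\tau))\bigr),\qquad g_i=g_*+\frac{\rho}{q_2}u_i+O(\tau^{-2}).
$$

*Proof.* Let $\Phi(u)=\int_{-\infty}^u(v^2+\omega^2)^{-1}dv$, so that $u=-\omega\cot(\omega\Phi(u))$. Since $u_{-1}\in[-1/2,-c]$, we have $\Phi(u_{-1})=O(1)$.

Put $r_i=(u_i^2+\omega^2)^{1/2}$, so that $u_{i+1}-u_i=r_i^2$. On $[u_i,u_{i+1}]$, the function $(v^2+\omega^2)^{1/2}$ is within $r_i^2$ of $r_i$. As long as $u_i\le1/2$, this gives

$$
\Phi(u_{i+1})-\Phi(u_i)=1+O(r_i),\qquad r_i\le2\int_{u_i}^{u_{i+1}}\frac{dv}{\sqrt{v^2+\omega^2}}.
$$

The errors therefore sum to $O(\log\tau)$. Since $\Phi(1/2)\ge\tau-2$, the sequence stays at most $1/2$ for the stated range of $i$. Inverting the substitution gives the formula for $g_i$. ∎

**Lemma 2 (Lower bound on the count).** As $k\to\infty$, uniformly in $n\ge k^3$,

$$
t(n,D)\ge\rho^n\exp\bigl(-(\kappa+o(1))\,n/k^2\bigr).
$$

*Proof.* Fix a small $\beta>0$, and put $h=\lfloor k\rfloor$ and $\zeta=z_{(1-\beta)h}$. We claim that, for large $h$, some size $b\le h^{2.6}$ satisfies $t(b,h)\ge\zeta^{-b-1}$.

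Suppose not, and let $\psi(w)=\sum_bt(b,h)z_{h+w}^b$. By Lemma 1,

$$
\psi(w)=g_*+(1+o(1))\frac{\rho}{q_2w}\qquad\text{for }\tfrac12h^{1/2}\le w\le h^{0.9}. \tag{7}
$$

Let $w\in I=[h^{1/2},h^{0.9}]$. By (6), the terms with $b>h^{2.6}$ sum to at most $\psi(h^{1/2}/2)\exp(-ch^{0.1})$. By our supposition, each term with $h^{2.05}<b\le h^{2.6}$ is at most $\rho\exp(-c\beta h^{0.05})$. Hence the sum $\psi_0$ of the terms with $b\le h^{2.05}$ also satisfies (7) on $I$.

On $I$, the function $\log z_{h+w}$ varies by $O(h^{-2.1})$ and has derivative $-\Theta(h^{-3})$. Thus $-\psi_0'$ varies by a bounded factor on $I$. However, (7) shows that its average is $\Theta(h^{-1})$ on $[h^{1/2},2h^{1/2}]$ and $O(h^{-1.4})$ on $I$. This contradiction proves the claim.

Write $n+1=r(b+1)+r'$ with $2\le r'\le b+2$. Split $r'$ into $O(h^{0.8})$ parts of the form $b'+1$, with sizes $b'\le h^{1.8}$. The classical facts and Markov's inequality give $t(b',h)\ge\rho^{b'+1}h^{-C}$.

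Choose $r$ trees of size $b$ and one tree for each part, all of depth at most $h$. Join them by a fixed balanced tree of additions. There are at most $(n+1)/2$ pieces, so this adds at most $\log_2n$ to the depth and produces an $(n,D)$-tree. Therefore

$$
t(n,D)\ge\zeta^{-n}\exp(-O(h^{0.8}\log h)).
$$

Since $n/k^2\ge k$ and $\beta$ is arbitrary, (6) completes the proof. ∎

### 4.2 The Value of One Level of Depth

Lemma 2 is too coarse to compare consecutive depth limits. We use it only to discard atypical trees, calling a set *negligible* if it has $o(t(n,D))$ elements. The comparison then follows by double counting exchanges of subtrees, an instance of the switching method [11].

**Lemma 3 (Loose limits).** If $D\ge C$ and $n\le D^3$, then $t(n,D-1)\ge c\,t(n,D)$.

*Proof.* The two counts agree when $n\le D$, so we may assume that $n$ is large. Lemma 2, applied at depth $\lfloor n^{1/3}\rfloor$, gives $t(n,D)\ge\rho^n\exp(-2\kappa n^{1/3})$. Put $j=\lfloor\beta n^{1/3}\rfloor$ for a small constant $\beta$.

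*Most trees have at least $\gamma n$ leaves at depth less than $D-4j$.* Give weight $z_{16j}$ to nodes of depth at least $D-4j$, and weight $1/\rho$ to the others. Lemma 1 gives $g_{4j}(z_{16j})<g_*$, so the total weight is at most $g_*$. The $(n,D)$-trees with at least $\gamma n$ nodes of the first kind therefore number at most

$$
g_*\rho^n(\rho z_{16j})^{-\gamma n}\le g_*\rho^n\exp(-cn^{1/3}/\beta^2).
$$

This is negligible for small $\beta$, which we now fix. The assertion follows from (3).

*Most trees have $H_j\le H:=Cn^{1/3}$.* Use (4) with $\lambda=2$ and $z=e^{-A/j^2}/\rho$. The difference $g_j-g_{j-1}$ is at most its value at $z_{2j}$, which is $O(j^{-2})$ by Lemma 1. For a large constant $A$, induction gives $Y_i\le g_*$ for all $i$. Hence at most $g_*\rho^ne^{An/j^2}2^{-H}$ trees have $H_j>H$. This is negligible for large $C$.

In any tree, at least half of the levels $D-i$ with $j\le i<2j$ contain at most $W=2n/j$ nodes. We can therefore fix such an $i$ so that a quarter of all $(n,D)$-trees have both properties above and at most $W$ nodes at depth $D-i$. Call these trees *regular*.

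Take a regular tree with $N$ nodes of depth $D-i$ and height $i$. Then $N\le H$. Exchange their subtrees with $N$ distinct leaves of depth less than $D-4j$. There are at least $(\gamma n/2)^N$ ways to do so, and each produces an $(n,D-1)$-tree $T'$.

The moved subtrees do not reach depth $D-i$, so $T'$ still has at most $W$ nodes there. Moreover, $H_i(T')\le2H$. Indeed, a new node of height $i$ must be an ancestor of a vacated position, and each such position has at most one ancestor of that height.

The exchange is recovered from $T'$ by specifying the vacated positions and the subtree that came from each. This leaves at most $W^N(2H)^N/N!$ possibilities. Summing over $N$,

$$
\tfrac14t(n,D)\le t(n,D-1)\sum_{N\ge0}\frac1{N!}\left(\frac{4HW}{\gamma n}\right)^N\le C\,t(n,D-1),
$$

because $HW=O(n)$. ∎

**Lemma 4 (Tight limits).** If $t(n,D)>0$, then

$$
t(n,D+1)\ge\tfrac12\exp\bigl(cn/(k+2)^3\bigr)\,t(n,D).
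$$

*Proof.* Note that $k+2>1$. By decreasing $c$, we may assume that $n/(k+2)^3$ exceeds any given constant. We first find $J\le C(k+2)$ such that at least half of the $(n,D)$-trees have

$$
\text{at least }cn\text{ leaves at depth greater than }D-J,\quad\text{and}\quad H_J\ge H:=\frac{cn}{(k+2)^2}. \tag{8}
$$

*Large $k$.* Fix $\beta>0$ with $64\beta^2\le\gamma/2$, and put $J=\lfloor(1-\beta)k\rfloor$. Let $\tau=8\beta k$. Give weight $z_\tau$ to nodes of depth at most $D-J$, and weight $1/\rho$ to the others. Lemma 1 gives $g_*\le g_{\lceil0.6\tau\rceil}(z_\tau)$. The total weight is therefore at most $g_i(z_\tau)$, where

$$
i=\lceil0.6\tau\rceil+D-J+1\le0.725\tau+\log_2n+3.
$$

Since $g_{\lfloor0.9\tau\rfloor}(z_\tau)=O(1)$, (5) bounds the logarithm of this weight by $C+Cn2^{-\beta k}=o(n/k^2)$. Hence at most $\rho^n\exp(-(2\kappa-o(1))n/k^2)$ trees have $\gamma n$ or more nodes of depth at most $D-J$. By Lemma 2 and (3), the first part of (8) fails only on a negligible set.

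For the second part, use (4) with $j=J$, $z=z_{(1-\beta/2)k}$, and $\lambda\in(0,1)$. Lemma 1 gives $|u_{J-1}|,\omega\le A/k$ for a constant $A$. The numbers $v_i=q_2z(Y_i-g_{J-1})\ge0$ satisfy $v_{J-1}=0$ and

$$
v_i=(1+2u_{J-1}+v_{i-1})v_{i-1}+\lambda(u_{J-1}^2+\omega^2).
$$

Choose $\lambda$ with $2\lambda A^2e^{2A+1}\le1$. Induction gives $v_i\le1/k$ for the first $\lfloor k\rfloor$ steps, so (5) yields $\log Y_D\le C+Cn2^{-k/2}$. The number of trees with $H_J<H$ is thus at most

$$
\lambda^{-H}z^{-n}Y_D\le\lambda^{-H}\rho^n\exp\left(-\frac{(\kappa-o(1))\,n}{(1-\beta/2)^2k^2}\right).
$$

By Lemma 2, this is negligible if the constant in $H$ is small.

*Bounded $k$.* Fix $j\ge0$. Every large tree has at least $n2^{-j-1}$ nodes of height at least $j$, since the other nodes form subtrees of size less than $2^j$ attached to them. At most $n2^{-j-2}$ nodes have depth at most $\log_2n-j-3$, and there are at most $k+j+4$ further levels. One of these levels contains $\Omega(n)$ nodes of height at least $j$, so $H_j=\Omega(n)$.

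In particular, there are $\Omega(n)$ leaves. Only $2^{k+1-J}n$ nodes can have depth at most $D-J$. Hence every tree satisfies (8) for a large constant $J$.

*The exchange.* Choose $1\le i\le J$ so that the trees satisfying (8) have on average $W\ge cn/(k+2)$ leaves at depth $D+1-i$. Put $N=\lfloor c'n/(k+2)^3\rfloor$ for a small constant $c'$.

In such a tree, choose a set of $N$ of these leaves. Exchange them with $N$ distinct subtrees of height $i$ that contain no chosen leaf. Each leaf lies in at most one subtree of height $i$, so the subtrees can be assigned in at least $(H-2N)^N\ge(H/2)^N$ ways. The inequality $\binom wN\ge((w-N)_+/N)^N$ and convexity show that the average number of choices of leaves is at least $(W/(2N))^N$.

The result is an $(n,D+1)$-tree. The chosen positions are exactly its nodes of depth $D+1-i$ and height $i$, so it arises in at most $n^N$ ways. For small $c'$,

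$$
\frac{t(n,D+1)}{t(n,D)}\ge\frac12\left(\frac{WH}{4Nn}\right)^N\ge\frac12e^N.\qquad∎
$$

We now return to $k=D-\log_2s$.

**Corollary 1 (No leaves near the root).** Let $\Lambda\ge C$ and $h=\lfloor\frac12\log_2\Lambda\rfloor$. A uniform tree in $\mathcal T_{s,D}$ has a leaf of depth less than $h$ with probability at most $\exp(-c\sqrt\Lambda)$.

*Proof.* Lemma 2 gives $|\mathcal T_{s,D}|\ge\rho^{0.9s}$, so trees of size at most $s/2$ have probability at most $e^{-cs}$. Consider a larger tree with a leaf $v$ at depth $i<h$. Some node $w$ at depth $i+1$ has a subtree of size $n\ge s2^{-i-3}$.

Fix the positions of $v$ and $w$, for which there are at most $4^h\le\Lambda$ choices. Group the trees by $n$ and by their part outside the subtree at $w$. Each group has $t(n,D-i-1)$ members.

Moving the leaf to $w$ and placing any $(n,D-i)$-tree at $v$ produces $t(n,D-i)$ members of $\mathcal T_{s,D}$. Different groups produce different trees. The pair $(n,D-i-1)$ has slack at most $k+2$, so Lemma 4 gives

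$$
\frac{t(n,D-i-1)}{t(n,D-i)}\le2\exp\left(-\frac{cn}{(k+4)^3}\right)\le2\exp(-c\sqrt\Lambda).
$$

A union bound over the positions completes the proof. ∎

### 4.3 Large Trees That Imitate a Small Tree

**Lemma 5 (Removing nodes).** Let $a=1$ if $q_1>0$, and $a=2$ otherwise. Then $t(n,D)\le C\,t(n-a,D)$ for $n>a$. Consequently, $|\mathcal T_{n,D}|\le C|\mathcal T_{n-1,D}|$ for $n\ge2$.

*Proof.* If $q_1=0$, delete a leaf and replace its parent by its sibling. If $q_1>0$, either replace a unary node by its child, or delete a leaf with a binary parent and make that parent unary. These moves do not increase the depth. The number of available moves is at least the number of leaves and at least the number of unary nodes, hence at least $n/3$. Each resulting tree arises from at most $Cn$ moves. ∎

**Proposition 1 (Abundance of imitations).** If $T^*\in\mathcal T_{s,D}$ has depth at most $k$, then the fraction of $T\in\mathcal T_{s,D}$ with $\mathcal F_T\supseteq\mathcal F_{T^*}$ is at least

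$$
\exp\bigl(-C(|T^*|+\log^2(2+\Lambda))\bigr).
$$

*Proof.* A *stub* is a tree with at most two nodes. We define two recursive families. The $0$-null trees and the $0$-open trees are the stubs.

- A tree is *$(i+1)$-null* if it is a stub, or its root is $\times$ and one child is $i$-null.
- A tree is *$(i+1)$-open* if it is a stub, or its root is $+$, one child is $i$-open, and the other is $(i+1)$-null.

Put $K=\lfloor k\rfloor$. We claim that there is a constant $p>0$ such that a uniform $(n,D')$-tree with $n\le2^iK^3$ satisfies

$$
\begin{aligned}
\Pr[(i+1)\text{-null}]&\ge p^{i+1}&&\text{if }D'\ge K+i,\\
\Pr[(i+1)\text{-open}]&\ge p^{(i+2)^2}&&\text{if }D'\ge K+i+1.
\end{aligned} \tag{9}
$$

We may assume $n\ge3$. There are $q_0q_2\,t(n-2,D'-1)$ trees whose root is binary with a leaf as its left child. There are $q_1t(n-1,D'-1)$ trees with a unary root. By Lemma 5, the root is binary with probability at least $c$. When $i=0$, Lemmas 3 and 5 give $t(n-2,D'-1)\ge c\,t(n,D')$, so with probability at least $c$ the root is binary and its left child is a leaf.

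Given a binary root and the sizes of its subtrees, the root label and the two subtrees are independent and uniform. We prove the two lines of (9) in order, each by induction on $i$. For $i=0$, use the leaf as the $0$-null or $0$-open child. For $i>0$, apply the induction hypothesis to the smaller child, whose size is at most $2^{i-1}K^3$. For the second line, also apply the first line to the other child. Since $1+(i+1)^2+(i+1)\le(i+2)^2$, this proves (9).

Let $h\ge0$ be minimal with $s\le2^hK^3$. Then $h+1\le\log_2s$, so $D\ge K+h+1$. Also, $h+1\le C\log(2+\Lambda)$. By (9) and Lemma 5, the number of $(h+1)$-open trees in $\mathcal T_{s-|T^*|+1,D}$ is at least

$$
p^{(h+2)^2}C^{-|T^*|}\,|\mathcal T_{s,D}|.
$$

Each such tree has a path of additions from the root to a stub of depth at most $h+1$. Replace this stub by $T^*$. Each subtree hanging from the path has a path of multiplications to a stub. Replace each of those stubs by $\diamond$.

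The new tree $T$ lies in $\mathcal T_{s,D}$. Setting all learnable constants outside $T^*$ to zero makes every hanging subtree vanish, so $\mathcal F_T\supseteq\mathcal F_{T^*}$. We changed at most $h+2$ stubs, all at depth at most $h+2$. Each $T$ therefore arises at most $(C2^h)^{h+2}$ times, which proves the proposition. ∎

**Remark 1 (Origin of the square).** The construction follows a path of length about $\log\Lambda$ to reach $T^*$. It silences each subtree along the way with another path of comparable length. Arithmetic offers many other ways to cancel subtrees, and we show next that together they do no better.

### 4.4 Anti-concentration of Arithmetic Trees

Call an unlabeled binary tree shape *$i$-full* if it has no leaf of depth less than $i$. Label its internal nodes by $+,-,\times$ and its leaves by $x,0$, independently and uniformly. Let $F\in\mathbb Z[x]$ be the polynomial it computes.

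**Proposition 2 (Anti-concentration).** For every $i$-full shape and every nonzero polynomial $f$,

$$
\Pr[F=0]\le\tfrac12,\qquad\Pr[F=f]\le Ce^{-ci^2}.
$$

We use two known results. A sum of $N$ nonzero reals with independent uniform signs takes any given value with probability $O(N^{-1/2})$ [7]. Any $N_1$ points and $N_2$ lines in the real plane have $O((N_1N_2)^{2/3}+N_1+N_2)$ incidences [19]. The idea of amplifying randomness by iterating $X_1X_2+X_3$ is due to Barak, Impagliazzo, and Wigderson [3].

*Proof.* Evaluation at a transcendental number embeds $\mathbb Z[x]$ in $\mathbb R$. Unless both arguments vanish, at most one of the three operators returns zero. Induction therefore gives $\Pr[F=0]\le\frac14+\frac13\cdot\frac34=\frac12$.

Say that level $i$ is *$(p,\mu)$-spread* if, for every $i$-full shape, the law of $F$ is a mixture with a component of weight $p$ whose atoms all have mass at most $\mu$. Call a draw from this component *good*. The property persists when $p$ is decreased or $i$ is increased.

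*Step 1: increasing $p$.* Suppose that level $i$ is $(p,\mu)$-spread, with $\mu\le1/4$. A sum or difference of independent values is good if either value is good. A product is good if both values are good and the second is nonzero. In each case, conditioning on one argument verifies the bound on atoms. Thus level $i+1$ is $(p',\mu)$-spread, where

$$
p'=\tfrac23(2p-p^2)+\tfrac13p^2(1-\mu)=p+\tfrac p3(1-p-p\mu).
$$

If $p\le1/2$, then $p'\ge13p/12$. If $p\ge1/2$, then $p'\ge1/2$ and

$$
1-p'\le\tfrac56(1-p)+\tfrac13\mu. \tag{10}
$$

*Step 2: starting.* Consider an $r$-full shape. With probability bounded below in terms of $r$ alone, all nodes of depth less than $r$ carry $+$ or $-$, and all $2^r$ subtrees at depth $r$ are nonzero. Given their values, $F=F_1\pm F_2\pm\dots\pm F_{2^r}$ with independent uniform signs, so its atoms have mass $O(2^{-r/2})$. By Step 1, for every fixed $n$ some level is $(1/2,1/n)$-spread.

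*Step 3: decreasing $\mu$.* Let $X_1,X_2,X_3$ be independent and uniform on $n$-element sets $A_1,A_2,A_3$, and let $|E|\le n^{5/4}$. Triples with $a_1a_2+a_3\in E$ are incidences between the $n^2$ lines $v=a_1u+a_3$ and the points of $A_2\times E$. There are $O(n^{17/6})$ of them. For large $n$,

$$
\Pr[X_1X_2+X_3\in E]\le\tfrac12.
$$

The same holds for any finitely supported laws with atoms of mass at most $1/n$, since these are mixtures of uniform laws on $n$-element sets. Take $E$ to be the set of values of $X_1X_2+X_3$ with probability above $n^{-5/4}$. Conditioned on avoiding $E$, its atoms have mass at most $2n^{-5/4}$.

Now suppose that level $i$ is $(1/2,1/n)$-spread. In an $(i+2)$-full shape, with probability $\frac19\cdot\frac18$ the root is $+$, its left child is $\times$, and the three arguments are good. Hence level $i+2$ is $(1/144,2n^{-5/4})$-spread. By Step 1, level $i+C$ is $(1/2,1/\lceil n^{6/5}\rceil)$-spread.

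Iterating shows that every large level $i$ is $(1/2,\exp(-e^{ci}))$-spread. Apply (10) for another $i$ levels and decrease $c$. We find that every large level $i$ is $(1-e^{-ci},\exp(-e^{ci}))$-spread.

*Step 4: the largest nonzero atom.* Let $\alpha_i$ be the supremum of $\Pr[F=f]$ over $i$-full shapes and $f\ne0$. Suppose that the root of an $(i+1)$-full shape returns $f\neq0$. Given the operator, either argument determines the other, and at least one argument is nonzero.

The probability that this happens with some argument good is at most $2\exp(-e^{ci})$. Otherwise, one argument is not good and the other takes a prescribed nonzero value. Therefore, for large $i$,

$$
\alpha_{i+1}\le2e^{-ci}\alpha_i+2\exp(-e^{ci}).
$$

The sequence $b_i=\alpha_ie^{ci^2/4}$ eventually satisfies $b_{i+1}\le b_i/2+1$, so it is bounded. ∎

### 4.5 Proof of the Main Theorems

*Proof of Theorem 1.* Let $\Delta_T=\sup_{f\in\mathcal F_T}(L(f)-\widehat L_S(f))$. The Rademacher complexity of $\mathcal F_T$ is at most $CRG\sqrt{s/m}$ [18, Sect. 4.2]. Symmetrization, contraction, and McDiarmid's inequality [17] give

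$$
\Pr\bigl[\Delta_T>CRG\sqrt{s/m}+\xi\bigr]\le e^{-2m\xi^2}. \tag{11}
$$

A union bound over $T$ would give (1) without the factor $B$.

Instead, let $e^{-\Gamma_n}$ be the bound of Proposition 1 for $|T^*|=n$, and define $\xi_n$ by

$$
e^{-2m\xi_n^2}=\delta\eta\,2^{-n}e^{-\Gamma_n}.
$$

By Markov's inequality, except with probability $\delta2^{-n}$, the event in (11) with $\xi=\xi_n$ occurs for at most a fraction $\eta e^{-\Gamma_n}$ of $\mathcal T_{s,D}$. With probability at least $1-\delta$, this holds for all $n$.

Every tree counted in Proposition 1 belongs to $\mathrm{Fit}_S(T^*)$, whatever the sample. The exceptional trees thus form at most a fraction $\eta$ of $\mathrm{Fit}_S(T^*)$. Substituting $\xi_{|T^*|}$ gives (2). ∎

*Proof of Theorem 2(a).* Let $F$ be the polynomial of a uniform tree in $\mathcal T_{s,D}$. Given the shape of the tree, its labels are independent and uniform. Corollary 1 and Proposition 2 give

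$$
\Pr[F=0]\le\tfrac12,\qquad\alpha:=\max_{f\ne0}\Pr[F=f]\le\exp(-c\log^2\Lambda).
$$

For each possible residual $P\notin\{0,-x\}$, put $w(P)=\Pr[F-x=P]$. These weights are at most $\alpha$, and their sum $W$ is at least $1/3$. Residuals have zero constant term, so every nonzero residual is nonconstant.

By Weyl's theorem [20], a nonconstant integer polynomial is equidistributed modulo $2\pi$ along the positive integers. We compute in the limit $M\to\infty$. Only finitely many polynomials are involved, so the computations hold to any desired accuracy for large $M$.

Let $U$ be a uniform angle. A tree with a nonzero residual has risk $\mathbb E\max(0,-\cos U)=1/\pi>0.3$. It has zero loss on a random example with probability $1/2$.

If two residuals $P,P'$ are linearly independent, Weyl's theorem applied to their integer combinations shows that their zero-loss events are independent. Otherwise, $P=aQ$ and $P'=bQ$ for coprime integers $a,b$ and some $Q\in\mathbb Z[x]$. The Fourier series

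$$
\operatorname{sgn}\cos u=\frac4\pi\sum_{j\ge1\text{ odd}}(-1)^{(j-1)/2}\frac{\cos ju}{j}
$$

gives

$$
\bigl|\mathbb E[\operatorname{sgn}\cos(aU)\operatorname{sgn}\cos(bU)]\bigr|\le\frac8{\pi^2}\sum_{j\ge1\text{ odd}}\frac1{|ab|j^2}=\frac1{|ab|}.
$$

Both losses then vanish with probability at most $\frac14(1+1/|ab|)$.

Let $Z$ be the total weight $w$ of the residuals with zero loss on all of $S$. Then $\mathbb EZ=W2^{-m}$. For each $P$, only $O(m^2)$ proportional residuals $P'$ have $|ab|\le100m$. Separating these pairs from the others gives

$$
\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\left(1+\frac1{100m}\right)^m+Cm^22^m\alpha\le1.02,
$$

provided that $\Lambda$ is large and $m\le c\log^2\Lambda$ with $c$ small.

By Chebyshev's inequality, $Z\ge\mathbb EZ/2$ with probability at least $0.92$. For large finite $M$, the trees with zero training loss thus form at least a fraction $2^{-m}/7$ of $\mathcal T_{s,D}$, with probability at least $0.9$. Among them, at most a fraction $7\cdot2^m\alpha\le0.01$ compute $x$. All the others have risk above $0.3$. ∎

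*Proof of Theorem 2(b).* Put $b=\lceil2\log_2n\rceil$. Start from $V=x$ and apply $V\mapsto V\times x\pm(x+x)$ a total of $b$ times. This produces $2^b$ trees of size $6b+1$ and depth $2b$, computing

$$
x\,(x^b\pm2x^{b-1}\pm\dots\pm2).
$$

The second factor is irreducible by Eisenstein's criterion.

Multiply $r=\lfloor n/(6b+2)\rfloor$ distinct such trees in a balanced way. For large $n$, the product has size at most $n$ and depth at most $6\log_2n$. By unique factorization, we obtain $N=\binom{2^b}{r}\ge n^r\ge e^{cn}$ distinct monic polynomials with zero constant term and a common degree greater than one.

Let $F,F'$ be two of them. Then $F-x$ and $F'-x$ are linearly independent, and $F-F'$ is nonconstant. For either choice of labels, $F(x)-y$ and $F'(x)-y$ therefore tend to independent uniform angles as $M\to\infty$.

In the limit, each of the $N$ trees has risk $1/\pi$. The events that they have zero training loss are pairwise independent, each with probability $2^{-m}$. By Chebyshev's inequality, the probability that none occurs is at most $2^m/N$. This is below $0.05$ when $m\le cn$ with $c$ small. ∎

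## 5 Connecting the Bounds to GP Practice

**Bloat as redundancy.** A larger size budget admits more trees that fit by accident, but it also admits more trees that imitate a good small one. Proposition 1 shows that the second group keeps a constant share of the search space as long as $s\le D^3$. In this range, bloat does not increase the structure-selection term for typical fitting trees.

**Depth limits.** A large tree with ample depth can keep most of its nodes in one inactive branch. Once $\Lambda$ is large, each level of depth is worth an exponential factor in the number of trees (Lemma 4), and the top levels fill with operators (Corollary 1). Simple functions then become rare, and accidental fits can outnumber them.

**Parsimony pressure.** Size and depth budgets play similar roles in (1), but opposite roles in (2). Reducing $s$ decreases the crowding $\Lambda$, while reducing $D$ increases it. In this model, controlling size directly is the better safeguard.

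## 6 Conclusion

We determined, up to constant factors, how far the structure-selection complexity in the bound of Nomura, Hamano, and Ono can be reduced. It remains of order $s$ for the worst fitting tree. For typical trees that fit as well as $T^*$, it drops to $|T^*|+\log^2(2+s/k^3)$, and neither summand can be improved in general.

The results are asymptotic, and the constants are not optimized. "Typical" refers to the uniform distribution on fitting trees, which a particular GP system need not sample. The constant-fitting term is unchanged. The lower bounds use a periodic loss, which satisfies the assumptions of [18], and it remains open whether the squared logarithm is also necessary for clipped squared loss.

## References

1. Addario-Berry, L., Corsini, B., Maitra, N., Ünel, M.: On exponentially height-penalized random trees. arXiv:2512.17747 (2025)
2. Alonso, C.L., Montaña, J.L., Borges, C.E.: Model complexity control in straight line program genetic programming. In: IJCCI (2013)
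3. Barak, B., Impagliazzo, R., Wigderson, A.: Extracting randomness using few independent sources. SIAM J. Comput. 36 (2006)
4. Broutin, N., Mailler, C.: And/or trees: a local limit point of view. Random Struct. Algorithms 53 (2018)
5. Buzaglo, G., Harel, I., Nacson, M.S., Brutzkus, A., Srebro, N., Soudry, D.: How uniform random weights induce non-uniform bias: typical interpolating neural networks generalize with narrow teachers. In: ICML (2024)
6. Durhuus, B., Ünel, M.: Trees with exponential height dependent weight. Probab. Theory Relat. Fields 186 (2023)
7. Erdős, P.: On a lemma of Littlewood and Offord. Bull. Amer. Math. Soc. 51 (1945)
8. Flajolet, P., Gao, Z., Odlyzko, A., Richmond, B.: The distribution of heights of binary trees and other simple trees. Combin. Probab. Comput. 2 (1993)
9. Flajolet, P., Odlyzko, A.: The average height of binary trees and other simple trees. J. Comput. Syst. Sci. 25 (1982)
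10. Gelly, S., Teytaud, O., Bredeche, N., Schoenauer, M.: A statistical learning theory approach of bloat. In: GECCO (2005)
11. Hasheminezhad, M., McKay, B.D.: Combinatorial estimates by the switching method. Contemp. Math. 531 (2010)
12. Klebanoff, A.: π in the Mandelbrot set. Fractals 9 (2001)
13. Kocabay, Ş.T., Akkuş, T.R., Yalçın, K.: Sample complexity of scientific discovery: PAC learnability of compositional function trees. arXiv:2606.29331 (2026)
14. Langdon, W.B., Poli, R.: Foundations of Genetic Programming. Springer (2002)
15. Lefmann, H., Savický, P.: Some typical properties of large AND/OR Boolean formulas. Random Struct. Algorithms 10 (1997)
16. McAllester, D.A.: Some PAC-Bayesian theorems. Mach. Learn. 37 (1999)
17. Mohri, M., Rostamizadeh, A., Talwalkar, A.: Foundations of Machine Learning, 2nd edn. MIT Press (2018)
18. Nomura, M., Hamano, R., Ono, I.: On the generalization bounds of symbolic regression with genetic programming. arXiv:2604.17402 (2026)
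19. Szemerédi, E., Trotter, W.T.: Extremal problems in discrete geometry. Combinatorica 3 (1983)
20. Weyl, H.: Über die Gleichverteilung von Zahlen mod. Eins. Math. Ann. 77 (1916)
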